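\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\C{\mathcal C}
\def\K{\mathcal K}
\def\P{\mathcal P}
\def\M{\mathcal M}
\def\Z{\mathcal Z}
\def\N{\mathbb N}
\def\E{{\bf E}}

\begin{document}
\title{On the Realizable and Nonrealizable Prediction Problems\\ for Time-Homogeneous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\C$ be a set of process measures over a finite alphabet, and let forecasts be evaluated by the expected average KL divergence. One can ask for a predictor that predicts every measure in $\C$ (the realizable problem), that predicts every measure predicted by some element of $\C$ (the non-realizable problem), or that is as good as each element of $\C$ on all data (the agnostic problem). These problems are known to be different in general. We ask whether they remain different for time-homogeneous models, that is, for arbitrary families of recursive predictors with compact state spaces and unknown initial states. We show that the first two problems then become equivalent, while the third does not. For each problem we give a necessary and sufficient condition of solvability, and we show that one predictor, independent of $\C$, solves all solvable instances. The same predictor has the optimal additive loss for every competitive ratio; this loss is the growth rate of a R\'enyi capacity. The equivalence also has a finite-time form. If the realizable minimax loss over $m$ steps is $R_m$, and some element of $\C$ has loss at most $D\in[1,n]$ over $n$ steps, then a loss of order $D(R_m+\log 2m)$, $m=\lceil n/D\rceil$, is attainable. This order is optimal for all regular growth rates of $R_m$ from logarithmic to linear.
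\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite alphabet are revealed one at a time, and before each of them a forecaster announces a probability distribution for it. The forecaster's rule and the law of the data are both probability measures on infinite sequences. A set $\C$ of such measures can therefore be read either as a list of possible sources or as a panel of experts. From this observation \citet{R11} derived three problems about $\C$. Problem~1, the realizable one, is to predict every measure in $\C$. Problem~2, the non-realizable one, is to predict every measure that some element of $\C$ predicts. Problem~3, the agnostic one, is to predict every measure at least as well as each element of $\C$ does. He proved that the problems coincide when the error is measured in total variation, and that they are all different for the expected average Kullback--Leibler (KL) divergence. The latter loss is the subject of this work.

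What is known about solvability under this loss consists mostly of sufficient conditions and examples. Sublinear growth of the channel capacity of $\C$ suffices for Problem~1, but is not necessary \citep{R10}. Separability in a certain uniform distance suffices for Problem~3, and is not necessary either; this condition covers the finite-memory processes \citep{R11}. For the set of all stationary processes Problem~1 has a solution \citep{BR88} and Problem~2 has none \citep{RR15}. The monograph \citep{R20} collects these results; its treatment of Problem~2 is asymptotic only. Finite-time comparisons of the well-specified and misspecified cases were obtained by \citet{FP21}, mainly for i.i.d.\ models and data. At a fixed horizon, the misspecified regret can be written as a penalized capacity \citep{FP21,VF26}.

The example that separates Problems~1 and~2 in \citep{R11} has a particular feature. Each of its experts bets on one sequence, and at time $n$ does so with confidence $1-1/(n+1)$. Thus the experts have a clock, and they drift towards predictors that are not in the class. Many models in use are not like this. A Markov predictor, the filter of a finite hidden Markov chain, or a recurrent network with bounded activations keeps a state in a compact set and updates it by a fixed continuous rule. If the initial state is unknown, then whatever an expert turns into is again an expert of the class. We call such classes, and their arbitrary unions, \emph{homogeneous}. The question of this work, which to our knowledge has not been raised before, is: \emph{do the three problems remain different for homogeneous classes?}

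We show that for homogeneous classes Problem~2 is solvable if and only if Problem~1 is, and that their minimax losses are equal even when they are positive (Theorem~\ref{th:main}). The same theorem gives, for each $\lambda\ge1$, the least $c$ such that some predictor has loss at most $\lambda$ times that of the best expert plus $c$. The case $\lambda=1$ characterizes the solvability of Problem~3. All these optima are attained, for all homogeneous classes at once, by any solution to Problem~3 for the finite-memory processes. Problem~3 remains strictly harder than the other two. For a model of bracket matching with a parameter $q$ we find that Problems~1 and~2 are solvable exactly for $q\le1/2$, a finite competitive ratio is attainable exactly for $q<1/2$, and Problem~3 is solvable exactly for $q\le1/3$.

We then turn to finite time, and convert realizable predictors into a non-realizable one (Theorem~\ref{th:fin}). If the best expert loses $D$ bits, the resulting bound has the order of the usual bound for a source that switches $D$ times between elements of $\C$. In this sense, one bit of misspecification costs at most as much as one change point, up to a constant factor. Theorem~\ref{th:sharp} shows that it can cost that much.

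The proofs borrow several ideas. For a closed shift-invariant set of deterministic sequences, Theorem~\ref{th:main} reduces to known facts: the Hausdorff dimension of such a set is given by its topological entropy \citep{F67}, dimension measures the best attainable loss \citep{BR86}, and a universal code attains it \citep{ZL78}. Our lower bound follows Furstenberg's method of passing to a stationary Markov chain of conditional measures (\citealp{F08}; the chain goes back to \citealp{B57}). We run the chain on pairs consisting of a source and an expert, and use the entropy estimate of \citet{M76}. The finite-time predictor is a mixture over restart times, as in \citep{W96}. Its analysis is a stopping-time argument modelled on that of \citet{JN61}.

\section{Notation and Definitions}
The alphabet $\X$ is finite, $|\X|\ge2$, and logarithms are binary. We write $x_{1..n}$ for $x_1,\dots,x_n$. Let $\P$ be the set of all probability measures on $\X^\infty$. For $\mu\in\P$ and a word $u$, the probability that the sequence starts with $u$ is $\mu(u)$. The set $\P$ carries the weak topology, that of convergence of all the numbers $\mu(u)$; it is compact and metrizable. The uniform i.i.d.\ measure is $\gamma$, the measure concentrated on a sequence $t$ is $\delta_t$, and $T\mu$ is the law of $x_2,x_3,\dots$ under $\mu$. For a distribution $\sigma$ on $\X^m$, the law of a concatenation of independent $\sigma$-distributed blocks is $\sigma^\infty$. The set of all stationary Markov measures of finite order is $\M$.

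If $\mu(u)>0$, the measure $\mu^u\in\P$ is defined by
$$
\mu^u(w):=\mu(uw)/\mu(u).
$$
This is the predictor that $\mu$ becomes after reading $u$. The map $\mu\mapsto\mu^u$ is continuous on the open set $\{\mu:\mu(u)>0\}$.

\begin{definition}
The cumulative and the asymptotic loss of $\rho$ on the data generated by $\nu$ are
$$
d_n(\nu,\rho):=\sum_{u\in\X^n}\nu(u)\log\frac{\nu(u)}{\rho(u)},\qquad
l(\nu,\rho):=\limsup_{n\to\infty}\frac1n d_n(\nu,\rho).
$$
We say that $\rho$ \emph{predicts} $\nu$ if $l(\nu,\rho)=0$.
\end{definition}

We apply $d_n$ also to distributions on $\X^n$, and write $H_n(\nu)$ for the entropy of $x_{1..n}$ under $\nu$. The loss $d_n$ is non-decreasing in $n$. When $d_n(\nu,\rho)<\infty$ we have the chain rule
\begin{equation}\label{eq:chain}
d_{n+m}(\nu,\rho)=d_n(\nu,\rho)+\sum_{u\in\X^n:\,\nu(u)>0}\nu(u)\,d_m(\nu^u,\rho^u).
\end{equation}

\section{Prediction Problems and Homogeneous Classes}
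For a non-empty $\C\subset\P$, let $\C^+$ be the set of measures predicted by at least one element of $\C$. The problems of \citet{R11} are as follows.

\smallskip
\noindent{\bf Problem 1.} Find $\rho$ such that $l(\mu,\rho)=0$ for all $\mu\in\C$.

\noindent{\bf Problem 2.} Find $\rho$ such that $l(\nu,\rho)=0$ for all $\nu\in\C^+$.

\noindent{\bf Problem 3.} Find $\rho$ such that $l(\nu,\rho)\le l(\nu,\mu)$ for all $\nu\in\P$ and $\mu\in\C$.
\smallskip

More generally, $\rho$ has \emph{competitive ratio} $\lambda\in[1,\infty)$ if $l(\nu,\rho)\le\lambda l(\nu,\mu)$ for all $\nu\in\P$ and $\mu\in\C$. Ratio $1$ is Problem~3, and any finite ratio gives a solution to Problem~2.

\begin{definition}
A set $\C\subset\P$ is \emph{closed under conditioning} if $\mu^u\in\C$ whenever $\mu\in\C$ and $\mu(u)>0$. A \emph{compact model} is a non-empty compact subset of $\P$ that is closed under conditioning. A non-empty set is \emph{homogeneous} if it is a union, of any cardinality, of compact models.
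\end{definition}

The closure of $\{\mu^u:\mu(u)>0\}$ is always a compact model. Hence $\C$ is homogeneous exactly when it contains, with each $\mu$, all the measures $\mu^u$ and all their limits.

Compact models are the same thing as recursive predictors with a compact state space. Let $S$ be a compact metric space, and let $p_s$ be a distribution on $\X$ that depends continuously on $s\in S$. For $a\in\X$ let $U_a:S\to S$ be continuous on $\{s:p_s(a)>0\}$. Define $\mu_s$ by $\mu_s(aw):=p_s(a)\mu_{U_as}(w)$. By induction on the length of $w$, each $\mu_s(w)$ is continuous in $s$, so $\{\mu_s:s\in S\}$ is a compact model. Conversely, any compact model $\K$ arises in this way, with $S=\K$ and $U_a\mu=\mu^a$.

Thus the following classes are homogeneous, provided that all initial states are allowed: finite-memory processes; hidden Markov chains with finitely many states (take the filter as the state); processes whose forecast is a continuous function of the infinite past; recurrent networks with bounded continuous activations; and the measures $\delta_t$ with $t$ in a closed shift-invariant set. The state space need not be finite-dimensional, and the initial state need not be forgotten. The set of all stationary processes is not homogeneous.

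Neither compactness nor closedness under conditioning is enough by itself for the results below. To see this, take $\X=\{0,1\}$. For $t\in\X^\infty$ and $k\in\N$, let $\gamma_{t,k}$ give probability $1-1/(i+k)$ to $t_i$ at step $i$ as long as the data have agreed with $t$, and let it toss a fair coin afterwards. Then $\gamma_{t,k}(t_{1..n})=k/(n+k)$, so $\gamma_{t,k}$ predicts $\delta_t$. Also $d_n(\gamma_{t,k},\gamma)\le\sum_{i=0}^{n-1}k/(i+k)=o(n)$. The set $\{\gamma_{t,1}:t\in\X^\infty\}$, which is the example of \citet{R11}, is compact. The set of all $\gamma_{t,k}$ together with $\gamma$ is closed under conditioning. For both sets $\gamma$ solves Problem~1. For neither is Problem~2 solvable, since no measure predicts every $\delta_t$.

\section{Asymptotic Performance}\label{s:as}
The answers will be expressed through the following finite-horizon quantities.

\begin{definition}
For a non-empty $\K\subset\P$ and $\lambda\in[1,\infty)$ let
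$$
V_n(\K,\lambda):=\inf_{\rho\in\P}\ \sup\big\{d_n(\nu,\rho)-\lambda d_n(\nu,\mu):\ \mu\in\K,\ \nu\in\P,\ d_n(\nu,\mu)<\infty\big\}.
$$
For $\lambda=\infty$ we allow only $\nu=\mu$ and put $\infty\cdot0:=0$, so that
$$
V_n(\K,\infty)=R_n(\K):=\inf_{\rho\in\P}\sup_{\mu\in\K}d_n(\mu,\rho).
$$
\end{definition}

Clearly $V_n(\K,\lambda)$ is non-increasing in $\lambda$ and lies between $0$ and $n\log|\X|$. These quantities are classical. The number $R_n$ is the minimax redundancy, or channel capacity. At the other end, $V_n(\K,1)=\log\sum_{u\in\X^n}\sup_{\mu\in\K}\mu(u)$ is the minimax regret of \citet{S87}. For $1<\lambda<\infty$ the supremum over $\nu$ is the R\'enyi divergence of order $\lambda/(\lambda-1)$ of $\mu$ from $\rho$ \citep[see][]{EH14}, so $V_n$ is the R\'enyi capacity of that order \citep{C95,YAV18}. We do not use these identifications in the proofs.

\begin{lemma}\label{l:sub}
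Let $\K$ be a compact model. For each $\lambda\in[1,\infty]$ the limit
$$
c(\K,\lambda):=\lim_{n\to\infty}\frac1nV_n(\K,\lambda)
$$
exists and equals $\inf_n\frac1nV_n(\K,\lambda)$. Moreover, $c(\K,\lambda)\to c(\K,\infty)$ as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
Given distributions $\rho_1$ on $\X^n$ and $\rho_2$ on $\X^m$, let $\rho$ be their product. Apply~\eqref{eq:chain} to $d_{n+m}(\nu,\rho)$ and to $d_{n+m}(\nu,\mu)$. Since every $\mu^u$ that occurs is in $\K$, we obtain $V_{n+m}\le V_n+V_m$. The first statement follows by subadditivity.

Fix $n$ and $\epsilon>0$. Mixing a nearly optimal distribution with a little of $\gamma$, find a strictly positive $\sigma$ on $\X^n$ such that $d_n(\mu,\sigma)\le R_n+\epsilon$ for all $\mu\in\K$. The function $d_n(\cdot,\sigma)$ is uniformly continuous on the simplex and is bounded by some $B$. By Pinsker's inequality there is $\eta>0$ such that $\mu\in\K$ and $d_n(\nu,\mu)\le\eta$ imply $d_n(\nu,\sigma)\le R_n+2\epsilon$. If $d_n(\nu,\mu)>\eta$ and $\lambda\ge B/\eta$, then $d_n(\nu,\sigma)-\lambda d_n(\nu,\mu)\le0$. Hence $\inf_{\lambda<\infty}V_n(\K,\lambda)=R_n$. Dividing by $n$ and interchanging the infima over $n$ and $\lambda$ gives the second statement.
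\end{proof}

For a homogeneous $\C$, define $c(\C,\lambda)$ as the supremum of $c(\K,\lambda)$ over all compact models $\K\subset\C$. Fix any solution $\rho_*$ to Problem~3 for the set $\M$; one exists by \citet[Theorem~15]{R11}. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\C$ be homogeneous. Then
\begin{equation}\label{eq:12}
\min_{\rho\in\P}\ \sup_{\mu\in\C}l(\mu,\rho)=\min_{\rho\in\P}\ \sup_{\nu\in\C^+}l(\nu,\rho)=c(\C,\infty),
\end{equation}
and for every $\lambda\in[1,\infty)$
\begin{equation}\label{eq:3}
\min_{\rho\in\P}\ \sup\big\{l(\nu,\rho)-\lambda l(\nu,\mu):\ \mu\in\C,\ \nu\in\P,\ l(\nu,\mu)<\infty\big\}=c(\C,\lambda).
\end{equation}
All these minima are attained by $\rho_*$. In particular, Problems~1 and~2 are each solvable if and only if $c(\C,\infty)=0$, Problem~3 is solvable if and only if $c(\C,1)=0$, and whenever one of the problems is solvable, $\rho_*$ solves it.
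\end{theorem}

The upper bounds rest on the fact that Markov predictors can imitate block predictors. This is well known in other settings \citep[cf.][]{ZL78}; we prove the version that we need.

\begin{lemma}\label{l:block}
For every strictly positive distribution $\sigma$ on $\X^m$ and every $\nu\in\P$ we have $l(\nu,\rho_*)\le l(\nu,\sigma^\infty)$.
\end{lemma}
\begin{proof}
Let $\tau:=\sigma^\infty$, $\bar\tau:=\frac1m\sum_{j<m}T^j\tau$ and $\eta:=\min_w\sigma(w)$. All one-step conditional probabilities of $\tau$ and $\bar\tau$ are at least $\eta$. For any words $u,w$ we have $\bar\tau(w)\ge\frac\eta m\tau^u(w)$. Indeed, if $u'$ is the last incomplete block of $u$, then $T^{|u'|}\tau(w)\ge\tau(u'w)\ge\eta\tau^{u'}(w)=\eta\tau^u(w)$.

Fix $k$, and let $\mu\in\M$ be the stationary Markov measure that gives $x_t$ the conditional probability $\frac1k\sum_{j=0}^{k-1}\bar\tau^{x_{t-j..t-1}}(x_t)$. By the concavity of the logarithm, uniformly in $x_{1..n}$,
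$$
\log\mu(x_{1..n})\ge\frac1k\sum_{s=0}^{n-k}\log\bar\tau(x_{s+1..s+k})-O(1)\ge\log\tau(x_{1..n})-\frac nk\log\frac m\eta-O(1).
$$
Thus $l(\nu,\rho_*)\le l(\nu,\mu)\le l(\nu,\tau)+\frac1k\log\frac m\eta$. It remains to let $k\to\infty$.
\end{proof}

The lower bounds need more work. A large value of $V_n$ provides a bad pair $(\nu,\mu)$ for each horizon $n$ separately, whereas we need one pair that is bad in the limit. For general classes there may be no such pair. For example, the countable set of all $\delta_t$ with $t$ eventually constant has $R_n=n\log|\X|$, yet all three problems are solvable for it. For compact models the pair exists.

\begin{theorem}\label{th:low}
Let $\K$ be a compact model and let $\rho\in\P$.
\begin{itemize}
\item[(i)] There is $\mu\in\K$ such that $l(\mu,\rho)\ge c(\K,\infty)$.
\item[(ii)] For each $\lambda\in[1,\infty)$ there are $\mu\in\K$ and $\nu\in\P$ such that $l(\nu,\mu)<\infty$ and $l(\nu,\rho)\ge\lambda l(\nu,\mu)+c(\K,\lambda)$.
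\item[(iii)] There are $\mu\in\K$ and $x\in\X^\infty$ such that $-\frac1n\log\mu(x_{1..n})$ has a finite limit $a$, and $\liminf_n-\frac1n\log\rho(x_{1..n})\ge a+c(\K,1)$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{s:pr}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\K\subset\C$ be a compact model, $\lambda<\infty$ and $m\in\N$. Take a distribution $\rho$ on $\X^m$ that is within $1/2$ of the infimum defining $V_m(\K,\lambda)$, and a strictly positive distribution $\sigma\ge2^{-1/2}\rho$ with rational values. Then
\begin{equation}\label{eq:sigma}
d_m(\nu,\sigma)\le\lambda d_m(\nu,\mu)+V_m(\K,\lambda)+1\qquad\text{for all }\nu\in\P,\ \mu\in\K.
\end{equation}
Since $\K$ is closed under conditioning, \eqref{eq:chain} gives
$$
d_{km}(\nu,\sigma^\infty)\le\lambda d_{km}(\nu,\mu)+k\big(V_m(\K,\lambda)+1\big)
$$
for all $k$. As $d_n$ is monotone in $n$, the loss $l$ can be computed along the multiples of $m$. Using Lemma~\ref{l:block} and letting $m\to\infty$, we obtain
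$$
l(\nu,\rho_*)\le\lambda l(\nu,\mu)+c(\K,\lambda)\qquad\text{for all }\nu\in\P,\ \mu\in\K.
$$
If $l(\nu,\mu)=0$, we can let $\lambda\to\infty$, and Lemma~\ref{l:sub} gives $l(\nu,\rho_*)\le c(\K,\infty)$. Every $\mu\in\C$ belongs to some such $\K$, and $\C\subset\C^+$. Hence for $\rho=\rho_*$ the suprema in~\eqref{eq:12} and~\eqref{eq:3} do not exceed the stated values. By Theorem~\ref{th:low}(i) and~(ii), applied to each $\K\subset\C$, they are at least these values for every $\rho$.
\end{proof}

One consequence is that each of the three problems is solvable for an arbitrary union of homogeneous classes as soon as it is solvable for each of them. For general classes this fails, since every set is a union of singletons.

Another consequence is that the different versions of the agnostic problem become equivalent. Statement~(iii) below is the individual-sequence problem that \citet{R11} characterized by Hausdorff dimension.

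\begin{corollary}
For a homogeneous $\C$ the following are equivalent.
\begin{itemize}
\item[(i)] Problem~3 is solvable.
\item[(ii)] There is $\rho$ such that $\max_{u\in\X^n}\log(\mu(u)/\rho(u))=o(n)$ for every $\mu\in\C$.
\item[(iii)] There is $\rho$ such that $\liminf_n-\frac1n\log\rho(x_{1..n})\le\liminf_n-\frac1n\log\mu(x_{1..n})$ for all $\mu\in\C$ and $x\in\X^\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Statement (i) means $c(\C,1)=0$. Assume this, and let $\rho$ be a mixture, with positive weights, of all $\sigma^\infty$ with $\sigma$ strictly positive and rational. Let $\K\subset\C$ be a compact model. For $\lambda=1$ and deterministic $\nu$, inequality~\eqref{eq:sigma} says that $\mu(w)\le2^{V_m(\K,1)+1}\sigma(w)$ for all $\mu\in\K$ and $w\in\X^m$. Multiplying over the complete blocks of $u\in\X^n$, we get $\log(\mu(u)/\rho(u))\le\frac nm(V_m(\K,1)+1)+O(1)$. Since $m$ is arbitrary, (ii) follows. Clearly (ii) implies (iii). Finally, (iii) implies $c(\C,1)=0$ by Theorem~\ref{th:low}(iii).
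\end{proof}

Problem~3 is not equivalent to the other two, even for compact models. We show this on a model for which all the quantities can be computed: a source that emits words of the Dyck shift \citep{K74}. The alphabet consists of opening and closing brackets of two types. The state is an infinite stack $t\in\{0,1\}^\infty$, which lists the types of the brackets that are still open. Fix $q\in(0,1)$. With probability $q$ the source emits the closing bracket that matches the top of the stack, and removes the top. Otherwise it emits an opening bracket of a uniformly random type, and pushes this type on the stack. Let $\mu_t$ be the law of the output for the initial stack $t$. The set $\mathcal B_q$ of all $\mu_t$ is a compact model.

\begin{proposition}\label{p:dyck}
We have $c(\mathcal B_q,\infty)=\max\{0,2q-1\}$ and, for $\lambda\in[1,\infty)$,
$$
c(\mathcal B_q,\lambda)=\lambda\max\Big\{0,\ \log\big(q2^{1/\lambda}+(1-q)2^{-1/\lambda}\big)\Big\}.
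$$
Consequently, Problems~1 and~2 are solvable if and only if $q\le1/2$, and Problem~3 if and only if $q\le1/3$. For $1/3\le q<1/2$ the best competitive ratio is $1/\log\frac{1-q}q$. For $q=1/2$ no finite ratio is attainable.
\end{proposition}
\begin{proof}
For $u\in\X^n$ let $N(u)$ be the number of symbols of the initial stack that are removed while $u$ is emitted. Under every $\mu_t$, the variable $N$ is distributed as $\max_{0\le k\le n}S_k$, where $S_k$ is the random walk from $0$ with steps $+1$ and $-1$ taken with probabilities $q$ and $1-q$. Let $\bar\mu$ be the average of $\mu_t$ over uniformly distributed $t$. A word $u$ reveals exactly the first $N(u)$ symbols of $t$, so $\mu_t(u)=2^{N(u)}\bar\mu(u)$ whenever $\mu_t(u)>0$. Thus $d_n(\mu_t,\bar\mu)=\E N$ for all $t$. The average of a family of distributions minimizes the average divergence from them, so $R_n=\E N$. By the law of large numbers, $R_n/n\to\max\{0,2q-1\}$.

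For finite $\lambda$ put $G:=\E2^{N/\lambda}$, and define on $\X^n$ the distributions $\nu_t:=2^{N/\lambda}\mu_t/G$ and their average $\rho:=2^{N/\lambda}\bar\mu/G$. If $d_n(\nu,\mu_t)<\infty$, then
$$
d_n(\nu,\rho)=d_n(\nu,\nu_t)+\E_\nu N,\qquad d_n(\nu,\mu_t)=d_n(\nu,\nu_t)+\tfrac1\lambda\E_\nu N-\log G.
$$
Hence $d_n(\nu,\rho)-\lambda d_n(\nu,\mu_t)\le\lambda\log G$, with equality for $\nu=\nu_t$. As $\rho$ is the average of the $\nu_t$, we get $V_n(\mathcal B_q,\lambda)=\lambda\log G$. Let $\phi:=q2^{1/\lambda}+(1-q)2^{-1/\lambda}$, so that $\E2^{S_k/\lambda}=\phi^k$. Then $\max_{0\le k\le n}\phi^k\le G\le\sum_{k=0}^n\phi^k$, which gives the formula. Finally, $\phi\le1$ if and only if $2^{1/\lambda}\le(1-q)/q$, and Theorem~\ref{th:main} gives the remaining statements.
\end{proof}

\section{Finite-Time Performance}
Theorem~\ref{th:main} says nothing about rates. In this section we bound the non-realizable loss in terms of the realizable loss $R_m$ alone. Compactness is not needed here. In particular, the result applies to an arbitrary set of measures once all their conditional measures are added to it.

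\begin{theorem}\label{th:fin}
Let $\C$ be closed under conditioning, and write $R_m:=R_m(\C)$. There is a predictor $\hat\rho$ such that for all $\nu\in\P$, $\mu\in\C$, all positive integers $n,m,j$ and every $D\ge d_n(\nu,\mu)$,
\begin{equation}\label{eq:fin}
d_n(\nu,\hat\rho)\le D+\Big(\frac Dj+4\Big\lceil\frac nm\Big\rceil\Big)\Big(2^{j+1}(R_m+1)+\log(m|\X|)\Big).
\end{equation}
In particular, if $1\le D\le n$ and $m=\lceil n/D\rceil$, then
\begin{equation}\label{eq:fin2}
d_n(\nu,\hat\rho)\le46\,D\,\big(R_m+\log(m|\X|)\big).
\end{equation}
\end{theorem}

For example, $R_m=O(m^\theta)$ with $0<\theta<1$ gives the loss $O(D^{1-\theta}n^\theta)$. The idea of the proof is to restart a realizable predictor whenever it falls far behind $\mu$. Under $\mu$ such restarts are unlikely, so a source that forces many of them must be far from $\mu$. The predictor does not know $\mu$, and therefore averages over all restart times.

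\begin{proof}
For each $m$ choose $\rho_m\in\P$ with $d_m(\mu,\rho_m)\le R_m$ for all $\mu\in\C$; it exists by compactness of $\P$ and lower semicontinuity. Generate a random word as follows: draw its length $k$ uniformly from $\{1,\dots,m\}$, its first $k-1$ symbols from $\rho_m$, and its last symbol uniformly from $\X$. Let $\hat\rho_m$ be the law of a concatenation of independent such words, and put
$$
\hat\rho:=\sum_{m\in\N}\frac{\hat\rho_m}{m(m+1)}.
$$

Fix $m$ and $j$, and let $L:=2^{j+1}(R_m+1)$. For $\mu\in\C$ let $F_\mu$ be the event that $\mu(x_{1..k})>2^L\rho_m(x_{1..k})$ for some $k\le m$. Splitting this event according to the first such $k$ gives $\rho_m(F_\mu)\le2^{-L}$. By the data processing inequality, $R_m\ge d_m(\mu,\rho_m)\ge L\mu(F_\mu)-1$. Therefore
\begin{equation}\label{eq:alarm}
\mu(F_\mu)\le2^{-j-1}\qquad\text{for every }\mu\in\C.
\end{equation}

Given $\mu\in\C$ and $x_{1..n}$ with $\mu(x_{1..n})>0$, cut $x_{1..n}$ into segments from left to right. After a prefix $u$ has been cut off, the next segment is the shortest non-empty continuation $w$ such that $\mu^u(w)>2^L\rho_m(w)$, or $|w|=m$, or $uw=x_{1..n}$. Call the segment \emph{bad} if the first of these conditions holds. Let $A$ be the number of bad segments and $B$ the number of the other segments. The latter have length $m$, except possibly the last one, so $B\le b:=\lceil n/m\rceil$.

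If $w'$ is the segment $w$ without its last symbol, then $\mu^u(w)\le\mu^u(w')\le2^L\rho_m(w')$. The random word above equals $w$ with probability $\rho_m(w')/(m|\X|)$. Multiplying over the segments, we obtain
\begin{equation}\label{eq:seg}
\log\frac{\mu(x_{1..n})}{\hat\rho_m(x_{1..n})}\le(A+B)\big(L+\log(m|\X|)\big).
\end{equation}

Next we claim that $\E_\mu2^{jA-B}\le1$ for all $\mu\in\C$ and $n\ge0$. For $n=0$ this is trivial. For $n>0$, condition on the first segment $w$. The remaining segments are those defined by $\mu^w\in\C$ at the horizon $n-|w|$, so by induction they contribute a factor of at most $1$. By~\eqref{eq:alarm}, the expected factor contributed by the first segment is at most $2^j\cdot2^{-j-1}+\frac12=1$. This proves the claim.

We may assume $D<\infty$. By Jensen's inequality,
$$
\E_\nu(jA-B)-d_n(\nu,\mu)=\E_\nu\log\frac{2^{jA-B}\mu(x_{1..n})}{\nu(x_{1..n})}\le\log\E_\mu2^{jA-B}\le0.
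$$
Hence $\E_\nu(A+B)\le D/j+2b$. Together with~\eqref{eq:seg} this gives
$$
d_n(\nu,\hat\rho)\le D+\log(m(m+1))+(D/j+2b)\big(L+\log(m|\X|)\big).
$$
Since $\log(m(m+1))\le2b\log(m|\X|)$, we obtain~\eqref{eq:fin}. For~\eqref{eq:fin2}, take $j=1$ and use $b\le2D$ and $\log(m|\X|)\ge1$.
\end{proof}

The parameter $j$ helps when $R_m$ is much smaller than $\log m$. Suppose that $R_m$ is bounded and $l(\nu,\mu)\le a$. Taking $m=\lceil a^{-2}\rceil$ and $j=\lceil\log\log(1/a)\rceil$ in~\eqref{eq:fin}, we get
\begin{equation}\label{eq:ll}
l(\nu,\hat\rho)=O\Big(\frac{a\log(1/a)}{\log\log(1/a)}\Big)\qquad\text{as }a\to0.
\end{equation}
The next theorem shows that the orders in~\eqref{eq:fin2} and~\eqref{eq:ll} cannot be improved, the former for rates that are at least logarithmic. In particular, even a bounded realizable loss does not ensure a finite competitive ratio.

\begin{theorem}\label{th:sharp}
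\begin{itemize}
\item[(i)] Let $r(n)$ be non-decreasing, with $r(n)/n$ non-increasing and $\log(n+1)\le r(n)\le n$. There is a homogeneous $\C$ over a ternary alphabet such that $R_n(\C)\le9r(n)$ for all $n$, and for every $\rho\in\P$ and all $2\le m\le n$ there are $\nu\in\P$ and $\mu\in\C$ with
$$
d_n(\nu,\mu)=\frac nm,\qquad d_n(\nu,\rho)\ge\frac16\cdot\frac nm\,r(m).
$$
\item[(ii)] There is a homogeneous $\C$ over a binary alphabet such that $R_n(\C)\le4$ for all $n$, and for every $\rho\in\P$ and $m\ge2$ there are $\nu\in\P$ and $\mu\in\C$ with
$$
l(\nu,\mu)=\frac{\log\log(4m+2)}m,\qquad l(\nu,\rho)\ge\frac{\log m}m.
$$
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\X=\{0,1,*\}$. For $m\ge2$ let $\ell=\ell(m)$ be the least integer $\ell\ge2$ with $\frac{\log\ell}\ell\le\frac{r(m)}m$. Then $\ell\le m$, and
\begin{equation}\label{eq:ell}
\frac{r(m)}{2m}\le\frac{\log\ell}\ell\le\frac{r(m)}m.
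\end{equation}
The left inequality follows from $r(m)\le m$ if $\ell=2$, and from minimality otherwise. Let $Y_m$ be the set of binary sequences in which any two 1s are at distance at least $\ell$. For $t\in Y_m$, the measure $\mu_{m,t}$ emits $t$ symbol by symbol, except that before each symbol, with probability $1-2^{-1/m}$, it switches to emitting $*$ forever. For each $m$, these measures together with $\delta_{**\dots}$ form a compact model. Let $\C$ be the union of these models.

To bound $R_n$, consider the distribution $\sigma$ on $\X^n$ that draws $s$ uniformly from $\{0,\dots,n\}$, then $k$ uniformly from $\{0,\dots,s\}$, then a uniformly random binary word of length $s$ with $k$ ones, and pads this word with $*$. Take a word of positive $\mu_{m,t}$-probability, with parameters $s$ and $k$. If $k\ge1$, then $k-1\le s/\ell\le s/2$. With $h$ the binary entropy, we get
$$
\binom sk\le s\binom s{k-1}\le n2^{sh(1/\ell)},\qquad h(1/\ell)\le\frac{\log(e\ell)}\ell\le\frac{3r(m)}m.
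$$
The resulting bound on $\binom sk$ also holds for $k=0$. Under $\mu_{m,t}$ we have $\E s\le n$ and $\E s\le\sum_{i\ge1}2^{-i/m}\le2m$. Therefore
$$
d_n(\mu_{m,t},\sigma)\le-\E\log\sigma(x_{1..n})\le3\log(n+1)+\frac{3r(m)}m\min\{n,2m\}\le9r(n).
$$
In the last step we used the monotonicity of $r(n)/n$ if $n\le m$, and that of $r$ if $n>m$.

Now let $n\ge m$. Inside $\{1,\dots,n\}$ there are $i:=\lfloor(n+\ell)/(2\ell)\rfloor\ge n/(3\ell)$ intervals of length $\ell$, separated by gaps of length $\ell$. Placing one 1 in each interval and 0s elsewhere gives $\ell^i$ sequences in $Y_m$ with distinct prefixes of length $n$. One of them, say $t$, has $\rho(t_{1..n})\le\ell^{-i}$. By~\eqref{eq:ell}, $d_n(\delta_t,\rho)\ge i\log\ell\ge nr(m)/(6m)$, whereas $d_n(\delta_t,\mu_{m,t})=n/m$.

(ii) For $m\ge2$ let $p:=1/\log(4m+2)$, and let $Y'_m$ be the set of binary sequences with no run of $2m$ zeros. For $t\in Y'_m$, the measure $\mu'_{m,t}$ emits $t$, except that at each 1 of $t$, with probability $1-p$, it switches instead to emitting 0 forever. For each $m$, these measures together with $\delta_{00\dots}$ form a compact model. Let $\C$ be the union of these models.

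Let $\sigma\in\P$ give the mass $2^{-k-1}\prod_{i=1}^k\frac1{g_i(g_i+1)}$ to the sequence whose 1s are exactly at the positions $g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_k$, for all $k\ge0$ and $g_i\ge1$. Under $\mu'_{m,t}$ all $g_i$ are at most $2m$, and $\E k=p/(1-p)=1/\log(2m+1)$. Hence, for all $n$,
$$
d_n(\mu'_{m,t},\sigma)\le1+\big(1+2\log(2m+1)\big)\E k\le4.
$$
Given $\rho$, build $t$ from blocks of length $m$ that contain a single 1, each time choosing the block that $\rho$ finds least likely. Then $t\in Y'_m$ and $\rho(t_{1..km})\le m^{-k}$, while $\mu'_{m,t}(t_{1..km})=p^k$. It remains to take $\nu=\delta_t$.
\end{proof}

\section{Discussion}
Whether the realizable and the non-realizable problems differ was known to depend on the loss. We have seen that under KL loss it also depends on a structural property of the class. A gap between Problems~1 and~2 requires experts that, after reading some data, become or approach predictors outside the class. The gap between Problems~2 and~3 has a different cause, and it survives in homogeneous classes. An expert may hold information that it shows only on histories to which it gives exponentially small probability, as the bracket model does for $1/3<q<1/2$. In terms of capacities, Problem~1 corresponds to the R\'enyi order $1$, Problem~2 to orders tending to $1$ from above, and Problem~3 to the order $\infty$. For compact models the capacity rate is continuous as the order decreases to $1$, by Lemma~\ref{l:sub}, but it need not be constant.

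Some questions remain. Theorem~\ref{th:main} describes the bounds on $l(\nu,\rho)$ that are affine in $l(\nu,\mu)$ with slope at least $1$; we do not have a description of all attainable non-linear bounds. We also do not know which functions of $\lambda$ occur as $c(\K,\lambda)$ for a given alphabet. Finally, compactness of $\P$ is used in the proof of Theorem~\ref{th:low}, so for infinite alphabets some tightness condition would be needed.

\section{Proof of Theorem~\ref{th:low}}\label{s:pr}
Besides Birkhoff's ergodic theorem, we use three standard results.
\begin{itemize}
\item[(a)] The minimax theorem \citep{Fan53}. Let $F(\sigma,W)$ be real-valued, convex and continuous in $\sigma$ on a compact convex set, and affine in $W$ on a convex set. Then $\min_\sigma\sup_WF=\sup_W\min_\sigma F$.
\item[(b)] The Hopf--Dunford--Schwartz ergodic theorem \citep[see][]{Kr85}. If a Markov kernel $P$ has an invariant probability measure $\pi$ and $f\in L^1(\pi)$, then $\frac1n\sum_{t<n}P^tf$ converges $\pi$-a.s.\ and in $L^1(\pi)$.
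\item[(c)] The Shannon--McMillan--Breiman theorem \citep[see][]{Bi65,Kr85}. If $\beta\in\P$ is stationary, not necessarily ergodic, then $-\frac1n\log\beta(x_{1..n})$ converges $\beta$-a.s.\ to a random variable with mean $h(\beta):=\lim_kH_k(\beta)/k$.
\end{itemize}

\begin{proof}
Fix $\lambda\in[1,\infty]$ and write $c:=c(\K,\lambda)$. Let $\Z:=\P\times\K$ if $\lambda<\infty$, and $\Z:=\{(\mu,\mu):\mu\in\K\}$ if $\lambda=\infty$. In the second case every term multiplied by $\lambda$ below is zero. The space $\Z$ is compact and metrizable, and we denote its elements by $z=(\nu,\mu)$. We will construct one prior on $\Z$ that is hard for every predictor at all horizons.

\smallskip
\noindent{\em Step 1: a prior for the horizon $n$.}
Let $W$ range over the finitely supported distributions on $\{z\in\Z:d_n(\nu,\mu)<\infty\}$, and let $\sigma$ range over the distributions on $\X^n$ with $\sigma\ge\gamma/2$. Put
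$$
F(\sigma,W):=\int\big(d_n(\nu,\sigma)-\lambda d_n(\nu,\mu)\big)\,dW,\qquad\bar\nu_W:=\int\nu\,dW.
$$
By~(a) and Lemma~\ref{l:sub}, $\sup_W\min_\sigma F\ge V_n(\K,\lambda)\ge nc$. For $\sigma=\frac12(\bar\nu_W+\gamma)$ we have
$$
\int d_n(\nu,\sigma)\,dW\le1+\int d_n(\nu,\bar\nu_W)\,dW=1+H_n(\bar\nu_W)-\int H_n(\nu)\,dW.
$$
Hence there is $W_n$ such that, with $\bar\nu_n:=\bar\nu_{W_n}$,
\begin{equation}\label{eq:wn}
H_n(\bar\nu_n)-\int\big(H_n(\nu)+\lambda d_n(\nu,\mu)\big)\,dW_n\ge nc-2.
\end{equation}

\smallskip
\noindent{\em Step 2: averaging over time.}
Define a Markov kernel $P$ on $\Z$ as follows: from $z=(\nu,\mu)$, draw a symbol $a$ with probability $\nu(a)$ and move to $z^a:=(\nu^a,\mu^a)$. If $\mu(a)=0$, we put $\mu^a:=\mu$. The chain stays in $\Z$ because $\K$ is closed under conditioning. Let
$$
f(z):=d_1(\nu,\mu),\qquad g(z):=H_1(\nu).
$$
Both functions are non-negative; $f$ is lower semicontinuous and $g$ is continuous. The chain rules for divergence and entropy give
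\begin{equation}\label{eq:sums}
\sum_{t=0}^{n-1}P^tf(z)=d_n(\nu,\mu),\qquad\sum_{t=0}^{n-1}P^tg(z)=H_n(\nu).
\end{equation}
The first identity holds also when $d_n(\nu,\mu)=\infty$: for a shortest word $ua$ with $\nu(ua)>0=\mu(ua)$ we have $P^{|u|}f(z)=\infty$.

Let $\pi_n:=\frac1n\sum_{t=0}^{n-1}W_nP^t$. Since $\sum_{u\in\X^t}\nu(u)\nu^u=T^t\nu$, we have
$$
\beta_n:=\int\nu\,d\pi_n=\frac1n\sum_{t=0}^{n-1}T^t\bar\nu_n.
$$
Fix $k\le n$. For each $j\in\{0,\dots,k-1\}$, cover the positions $1,\dots,n$ by the first $j$ positions followed by consecutive blocks of length $k$. Apply the subadditivity of entropy to each of these covers and sum over $j$. By the concavity of entropy, we get
$$
kH_n(\bar\nu_n)\le\sum_{t=0}^{n-1}H_k(T^t\bar\nu_n)+k^2\log|\X|\le nH_k(\beta_n)+k^2\log|\X|.
$$
Combined with~\eqref{eq:wn} and~\eqref{eq:sums}, this yields
$$
\int(g+\lambda f)\,d\pi_n\le\frac1kH_k(\beta_n)-c+\frac{2+k\log|\X|}n.
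$$
Pass to a subsequence along which $\pi_n$ converges weakly to some $\pi$. Along it, $\beta_n$ converges to $\beta:=\int\nu\,d\pi$. The measure $\beta$ is stationary, since $T\beta_n-\beta_n\to0$. As $g+\lambda f$ is non-negative and lower semicontinuous,
\begin{equation}\label{eq:key}
\int(g+\lambda f)\,d\pi\le\frac1kH_k(\beta)-c\qquad\text{for every }k\in\N.
\end{equation}
In particular, $f\in L^1(\pi)$.

\smallskip
\noindent{\em Step 3: $\pi$ is invariant.}
Let $\psi$ be continuous on $\Z$. The function $P\psi(z)=\sum_{a:\,\nu(a)>0}\nu(a)\psi(z^a)$ is bounded and Borel. It is continuous at every $z$ with $f(z)<\infty$. Indeed, at such a point $\nu(a)>0$ implies $\mu(a)>0$, so the term with index $a$ is continuous there; and if $\nu(a)=0$, the term tends to $0$ because $\psi$ is bounded. Thus $P\psi$ is continuous $\pi$-a.s., and $\int P\psi\,d\pi_n\to\int P\psi\,d\pi$ along the subsequence. On the other hand, $|\int(P\psi-\psi)\,d\pi_n|\le\frac2n\max|\psi|$. Hence $\pi P=\pi$.

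\smallskip
\noindent{\em Step 4: statements (i) and (ii).}
By~(b) and~\eqref{eq:sums}, the sequence $\frac1nd_n(\nu,\mu)$ converges $\pi$-a.s., and
\begin{equation}\label{eq:hopf}
\int l(\nu,\mu)\,d\pi=\int f\,d\pi<\infty.
\end{equation}
Let $\rho':=\frac12(\rho+\gamma)$. For every $\nu$ we have $l(\nu,\rho)\ge l(\nu,\rho')$ and $0\le\frac1nd_n(\nu,\rho')\le1+\log|\X|$. By invariance and~\eqref{eq:sums}, $\int H_n(\nu)\,d\pi=n\int g\,d\pi$. Using~\eqref{eq:key} with $k=n$, we get
$$
\int d_n(\nu,\rho')\,d\pi=d_n(\beta,\rho')+H_n(\beta)-n\int g\,d\pi\ge n\Big(c+\lambda\int f\,d\pi\Big).
$$
Fatou's lemma for upper limits of bounded functions, together with~\eqref{eq:hopf}, gives
$$
\int\big(l(\nu,\rho')-\lambda l(\nu,\mu)\big)\,d\pi\ge c.
$$
So on a set of positive $\pi$-measure we have $l(\nu,\mu)<\infty$ and $l(\nu,\rho)\ge\lambda l(\nu,\mu)+c$. This is (i) if $\lambda=\infty$, and (ii) otherwise.

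\smallskip
\noindent{\em Step 5: statement (iii).}
Take $\lambda=1$. Draw $(\nu,\mu)$ from $\pi$, and then $x$ from $\nu$; the law of $x$ is $\beta$. Since $\pi$ is invariant, the variables $-\log\mu^{x_{1..t-1}}(x_t)$, $t\in\N$, form a stationary sequence with the finite mean $\int(g+f)\,d\pi$. By Birkhoff's theorem, $-\frac1n\log\mu(x_{1..n})$ converges a.s.\ to a variable $\xi$ with this mean. By~(c), $-\frac1n\log\beta(x_{1..n})$ converges a.s.\ to a variable $\zeta$ with mean $h(\beta)$. From~\eqref{eq:key} we have $\E(\zeta-\xi)\ge c$, so $\zeta\ge\xi+c$ with positive probability. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\rho(x_{1..n})\le n^2\beta(x_{1..n})$ for all large $n$. Therefore $\liminf_n-\frac1n\log\rho(x_{1..n})\ge\zeta$ a.s., and (iii) follows.
\end{proof}

\end{document}
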